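# Optimal Multiple Importance Sampling by Completing a Square

Claude

*Autonomous unpublished manuscript*

Multiple importance sampling (MIS) estimates an integral by weighting samples drawn from several densities. Kondapaneni et al. derived the weights of least variance using the calculus of variations. We give a short proof of their theorem: we expand one square at each point of the domain and integrate. The proof covers every integrable integrand, for independent samples and fixed sample counts. Individual densities may vanish, the linear system defining the weights may be singular, and variances may be infinite. At zeros of the integrand, where the weight formula is undefined, we interpret the estimator as its authors do, with the integrand cancelled. The same argument gives the excess variance of any other weights. With a modified linear system, it also gives the best weights when zero-valued samples must contribute nothing.

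CCS Concepts: • **Mathematics of computing → Probability and statistics**.

Additional Key Words and Phrases: Monte Carlo integration, multiple importance sampling, minimum-variance estimation

## 1 INTRODUCTION

A single sampling density rarely fits all the features of an integrand. Multiple importance sampling [Veach and Guibas 1995] therefore draws from several densities and uses weighting functions to divide the integrand among them. The variance of the result depends strongly on these functions.

Kondapaneni et al. [2019, Theorem 5.2] determined the best ones for given densities and sample counts. Their weights can be negative, and they depend on the solution of a linear system with one equation per density. The derivation uses functional derivatives and a function-valued Lagrange multiplier.

We show that neither tool is needed. In the optimal estimator, a sample's contribution deviates from its mean by *the same function* $r$, whichever density produced the sample. The linear system says that $r$ has mean zero under every density. If we expand the squared deviations of a competing estimator around $r$, the cross term integrates to zero and a sum of squares remains.

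Our contribution is this proof. The theorem is stated in Sec. 5 and proved in the two paragraphs of Appendix A. The only probabilistic fact needed is that variances of independent terms add. We assume that the integrand is integrable and that the densities together cover the domain, and we follow the original treatment of zeros of the integrand. Secs. 6 and 7 give by-products on which the proof does not depend.

## 2 PREVIOUS WORK

*Proofs of optimality.* We know of two earlier proofs. The first is that of Kondapaneni et al. [2019, Appendices A and B], which we review in Sec. 4. The second is by Huh and Seo [2026, Theorem 4.1], who obtain the corresponding result for off-policy evaluation. Their argument is also variational and uses convexity of the variance. It assumes strictly positive densities and finite second moments.

The orthogonality relation from which we start is known. It is Eq. (31) of Kondapaneni et al., reached near the end of their derivation, and Huh and Seo interpret it as the normal equations of a projection.

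*Control variates.* Owen and Zhou [2000] used linear combinations of the sampling densities as control variates, and the optimal MIS estimator has this form. He and Owen [2014] optimize the mixture together with the coefficients, and Hua et al. [2023] develop the approach for rendering. Kallus et al. [2021] minimize variance over both weights and control variates in off-policy evaluation. Their control variate is arbitrary, so their optimum is a different one.

*The proof idea.* An unbiased estimator has least variance if it is uncorrelated with the unbiased estimators of zero [Lehmann and Scheffé 1950; Rao 1952]. Our proof is a pointwise version of the classical argument for this criterion. Pointwise minimization also underlies the analysis of the balance heuristic [Veach 1997], and Rowan and Khisti [2026] perturb around that heuristic to show that it minimizes a divergence bound. We do not invoke any of these results.

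## 3 MULTIPLE IMPORTANCE SAMPLING

*The estimator.* Let $f$ be an integrable function on a $\sigma$-finite measure space $D$, and let $F=\int f$. All functions are measurable and real-valued, and integrals are over $D$ unless marked otherwise. For $i=1,\dots,N$ we draw $n_i\ge1$ samples $X_{ij}$ from a probability density $p_i$, all independently. The MIS estimator is

$$\langle F\rangle^*=\sum_{i=1}^N\sum_{j=1}^{n_i}\frac{w_i(X_{ij})f(X_{ij})}{n_ip_i(X_{ij})},\tag{1}$$

where the weights may have either sign and satisfy

$$\sum_i w_i=1,\qquad w_i=0\ \text{ wherever } p_i=0.\tag{2}$$

Put $m=\sum_i n_ip_i$. Weights satisfying (2) exist only if $m>0$, which we assume throughout.¹ The *balance heuristic* is the choice $w_i=n_ip_i/m$.

*Splits.* The estimator depends on the weights only through the products $f_i=w_if$. We call integrable functions $f_1,\dots,f_N$ a *split* of $f$ if

$$\sum_i f_i=f,\qquad f_i=0\ \text{ wherever } p_i=0.\tag{3}$$

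Every split defines an estimator $\langle F\rangle^*$, given by (1) with $f_i$ in place of $w_if$. Weights for which some $w_if$ is not integrable give an estimator with no finite mean.² We assign them infinite variance and need not consider them further.

*Variance.* Write each part of a split as

$$f_i=\mu_ip_i+n_ip_iu_i,\qquad \mu_i=\int f_i.\tag{4}$$

This defines the *deviation* $u_i$ where $p_i>0$, and its values elsewhere are irrelevant. Integrating (4) gives $\int p_iu_i=0$. Thus $\langle F\rangle^*=F+\sum_{i,j}u_i(X_{ij})$ is $F$ plus a sum of independent terms of mean zero, and

$$\mathrm V[\langle F\rangle^*]=\int\sum_i n_ip_iu_i^2\ \in[0,\infty].\tag{5}$$

¹ One may instead require $\sum_iw_i=1$ only where $f\ne0$. Then $f$ vanishes wherever $m$ does, and deleting the points with $m=0$ changes nothing.

² Let $Y,Z$ be independent and $q\in\{1,2\}$. If $\mathrm E|Y+Z|^q<\infty$, Fubini's theorem gives $\mathrm E|Y+z|^q<\infty$ for some number $z$, so $\mathrm E|Y|^q<\infty$. The case $q=1$ is used here. The case $q=2$ shows that (5) also holds when its right side is infinite.

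## 4 REVISITING THE VARIATIONAL PROOF

### 4.1 The original argument

Kondapaneni et al. write the variance as a sum of second moments minus $\sum_i\mu_i^2/n_i$. The subtracted term couples different points of the domain, which prevents a direct pointwise minimization. They therefore form a Lagrangian, compute its functional derivatives, and solve for the weights. They then eliminate the multiplier and substitute back to obtain a linear system.

This calculation identifies a stationary point, and convexity is needed to conclude that it is a global minimum. The calculation also divides by $f$ and by each $p_i$, and differentiating the variance presupposes that it is finite.

### 4.2 A common deviation

In the form (5), the variance is the integral of a sum of squares. The means enter through the constraint

$$\sum_i n_ip_iu_i=f-\sum_i\mu_ip_i.$$

Among numbers with a given weighted sum, equal numbers have the least weighted sum of squares. This suggests taking all the $u_i$ equal to one function $r$. The constraint then expresses $r$ in terms of the means, and the conditions $\int p_ir=0$ become $N$ linear equations for those means. These are the equations of the next section.

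A competitor may have different means. That changes the constraint only by a linear combination of the densities, and $r$ integrates to zero against every such combination. Appendix A turns this observation into the proof.

## 5 OPTIMAL MIS WEIGHTS

The following problem, definition and theorem are those of Kondapaneni et al. [2019], restated in the notation of Sec. 3.

**Problem 1.** *For fixed $f$, $p_i$ and $n_i$, find weights satisfying* (2) *that give the estimator* (1) *the least variance.*

**Definition 5.1.** The *technique matrix* $\mathbf A=(a_{ik})$ and the *contribution vector* $\mathbf b=(b_i)$ have entries

$$a_{ik}=\int\frac{p_ip_k}{m},\qquad b_i=\int\frac{p_if}{m}.\tag{6}$$

These integrals converge absolutely because $0\le p_i/m\le1$.

**Theorem 5.2** (Kondapaneni et al.). *Let $f$ be integrable, let $m>0$, and let $\boldsymbol\alpha$ be any solution of $\mathbf A\boldsymbol\alpha=\mathbf b$. Put*

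$$r=\frac{f-\sum_k\alpha_kp_k}{m},\qquad f_i^o=\alpha_ip_i+n_ip_ir.\tag{7}$$

*Then the $f_i^o$ form a split. Its estimator $\langle F\rangle^o$ satisfies $\mathrm V[\langle F\rangle^o]\le\mathrm V[\langle F\rangle^*]$ for every split, and hence for all weights satisfying* (2). *Wherever $f\neq0$, we have $f_i^o=w_i^of$ with*

$$w_i^o=\alpha_i\frac{p_i}{f}+\frac{n_ip_i}{m}\left(1-\frac{\sum_k\alpha_kp_k}{f}\right).\tag{8}$$

*In particular, if $f\ne0$ almost everywhere, these weights solve Problem 1. On the remaining null set, any values satisfying* (2) *may be used.*

The proof is in Appendix A. Formula (8) is Eq. (13) of the original paper. It is undefined at zeros of $f$, but the estimator

$$\langle F\rangle^o=\sum_i\alpha_i+\sum_{i,j}r(X_{ij})\tag{9}$$

is always defined. This is their Eq. (16), which they prescribe for samples with $f=0$ as well [Kondapaneni et al. 2019, Sec. 7.3]. Theorem 5.2 therefore covers their estimator for every integrable $f$. Sec. 7 shows that their convention at zeros cannot be dropped.

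A solution $\boldsymbol\alpha$ always exists, a point left open in their Appendix C. Our Appendix B gives the standard argument. It also shows that, when the least variance is finite, every optimal split has the form (7) almost everywhere.

## 6 VARIANCE OF OTHER WEIGHTS

The proof gives more than an inequality. For every split, it establishes the following identity in $[0,\infty]$:

$$\mathrm V[\langle F\rangle^*]=\mathrm V[\langle F\rangle^o]+\int\sum_i n_ip_i(u_i-r)^2,\qquad \mathrm V[\langle F\rangle^o]=\int mr^2.\tag{10}$$

Since $\langle F\rangle^*-\langle F\rangle^o=\sum_{i,j}(u_i-r)(X_{ij})$, the excess term is the variance of the difference between the two estimators.

*The balance heuristic.* Let $\langle F\rangle^b$ and $\langle G\rangle^b$ be the balance heuristic estimators for $f$ and for $g=\sum_k\alpha_kp_k$, computed from the same samples. By (9), we have $\langle F\rangle^b-\langle F\rangle^o=\langle G\rangle^b-\sum_i\alpha_i$. Hence

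$$\mathrm V[\langle F\rangle^b]=\mathrm V[\langle F\rangle^o]+\mathrm V[\langle G\rangle^b].$$

This is Eq. (18) of Kondapaneni et al., which they prove by a separate covariance calculation.

## 7 INTEGRANDS WITH ZEROS

With real-valued weights, a sample at a zero of $f$ contributes nothing to (1). In (9) it generally does contribute, and this can change the least variance.

*An example.* Let $D$ consist of two points with counting measure, and take

$$n_1=n_2=1,\qquad f=(1,0),\qquad p_1=(\tfrac23,\tfrac13),\qquad p_2=(\tfrac13,\tfrac23).$$

Here $f=2p_1-p_2$, so $\boldsymbol\alpha=(2,-1)$ and $r=0$. The estimator (9) has variance zero.

Real-valued weights equal to $(t,1-t)$ at the first point give variance $t^2/2+2(1-t)^2$. The minimum is $2/5$, attained at $t=4/5$. Using (8) at the first point and discarding zero-valued samples gives $t=4/3$ and variance $10/9$. This is worse than the value $4/9$ of the balance heuristic.

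If zero-valued samples must contribute nothing, only the matrix needs to change.

**Proposition 7.1.** *Let $f$ be integrable and $m>0$. Put $S=\{f\ne0\}$ and define $\tilde{\mathbf A}$ by*

$$\tilde a_{ik}=\int_S\frac{p_ip_k}{m}+\frac{\delta_{ik}}{n_i}\int_{D\setminus S}p_i,\tag{11}$$

*where $\delta_{ik}$ is the Kronecker delta. The system $\tilde{\mathbf A}\boldsymbol\alpha=\mathbf b$ has a solution. For any solution, the weights given by* (8) *on $S$ and by the balance heuristic elsewhere solve Problem 1.*

The proof, in Appendix C, expands the same square. In the example, the modified system gives $\boldsymbol\alpha=(4/5,1/5)$ and recovers $t=4/5$.

## 8 LIMITATIONS AND FUTURE WORK

Like the original theorem, our results concern independent samples, fixed sample counts and exact coefficients. They do not account for the error of estimating $\mathbf A$ and $\mathbf b$, and they make no comparison with nonlinear combinations of the samples. Correlated samples add covariance terms to (5). It would be useful to know for which correlations a similarly short argument exists.

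## 9 CONCLUSION

The optimal MIS estimator of Kondapaneni et al. gives every technique the same deviation from its mean. For independent samples and an integrable integrand, its optimality follows by expanding a square around that deviation. The argument needs no multiplier, differentiation or matrix inverse, and no separate cases for vanishing densities or infinite variances.

## A PROOF OF THEOREM 5.2

Each $p_ir$ is integrable because $0\le p_i/m\le1$, and row $i$ of the linear system says that

$$\int p_ir=b_i-\sum_ka_{ik}\alpha_k=0.\tag{12}$$

The functions $f_i^o$ are integrable, vanish where $p_i$ does, and sum to $\sum_i\alpha_ip_i+mr=f$. So they form a split, and dividing them by $f$ gives (8). By (12), we have $\int f_i^o=\alpha_i$. All deviations of this split therefore equal $r$, and (5) gives $\mathrm V[\langle F\rangle^o]=\int mr^2$.

Now take any split, written as in (4). Both splits sum to $f$, so

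$$\sum_in_ip_i(u_i-r)=\sum_i(\alpha_i-\mu_i)p_i.\tag{13}$$

Multiply $u_i^2=r^2+2r(u_i-r)+(u_i-r)^2$ by $n_ip_i$, sum over $i$, and use (13):

$$\sum_in_ip_iu_i^2=mr^2+2\sum_i(\alpha_i-\mu_i)\,p_ir+\sum_in_ip_i(u_i-r)^2.\tag{14}$$

The middle term on the right has integral zero by (12), and the other terms are non-negative. Integrating gives (10) in $[0,\infty]$, and hence $\mathrm V[\langle F\rangle^*]\ge\mathrm V[\langle F\rangle^o]$. ∎

## B EXISTENCE AND UNIQUENESS

*Existence.* Suppose $\mathbf A\mathbf c=\mathbf 0$. Then

$$0=\mathbf c^{\mathsf T}\mathbf A\mathbf c=\int\frac{(\sum_ic_ip_i)^2}{m},$$

so $\sum_ic_ip_i=0$ almost everywhere. It follows that $\mathbf c^{\mathsf T}\mathbf b=\int (f/m)\sum_ic_ip_i=0$. Thus $\mathbf b$ is orthogonal to the null space of the symmetric matrix $\mathbf A$, and so lies in its range.

*Uniqueness.* Suppose $\mathrm V[\langle F\rangle^o]<\infty$, and consider a split with the same variance. By (10), we have $p_iu_i=p_ir$ almost everywhere. By (13), $\sum_i\mu_ip_i=\sum_i\alpha_ip_i$ almost everywhere. Multiplying by $p_k/m$ and integrating gives $\mathbf A\boldsymbol\mu=\mathbf A\boldsymbol\alpha=\mathbf b$.

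The split is therefore given almost everywhere by (7), with the solution $\boldsymbol\mu$ in place of $\boldsymbol\alpha$. Its estimator equals $F+\sum_{i,j}r(X_{ij})=\langle F\rangle^o$ almost surely. ∎

## C PROOF OF PROPOSITION 7.1

If $\tilde{\mathbf A}\mathbf c=\mathbf 0$, then $0=\mathbf c^{\mathsf T}\tilde{\mathbf A}\mathbf c\ge\int_S(\sum_ic_ip_i)^2/m$. So $\sum_ic_ip_i=0$ almost everywhere on $S$. Since $f=0$ off $S$, this gives $\mathbf c^{\mathsf T}\mathbf b=0$, and a solution $\boldsymbol\alpha$ exists as in Appendix B.

Given a solution, define $r$ by (7). Put $v_i=r$ on $S$ and $v_i=-\alpha_i/n_i$ off $S$. The proposed weights satisfy (2), and their products with $f$ equal $\alpha_ip_i+n_ip_iv_i$ on all of $D$. By (11),

$$\int p_iv_i=b_i-\sum_k\tilde a_{ik}\alpha_k=0,$$

so the $v_i$ are the deviations of this split.

Take any other weights with integrable products $w_if$, and write these products as in (4). We claim that

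$$\sum_in_ip_iv_i(u_i-v_i)=\sum_i(\alpha_i-\mu_i)p_iv_i.\tag{15}$$

On $S$, all the $v_i$ equal $r$ and both splits sum to $f$, so (15) follows as (13) did. Off $S$, both splits vanish term by term. Hence $n_ip_i(u_i-v_i)=(\alpha_i-\mu_i)p_i$ for each $i$, and (15) holds there too.

The right side of (15) has integral zero. Multiplying $u_i^2\ge v_i^2+2v_i(u_i-v_i)$ by $n_ip_i$, summing and integrating therefore gives

$$\int\sum_in_ip_iu_i^2\ \ge\ \int\sum_in_ip_iv_i^2.$$

By (5), the proposed weights have the least variance. ∎
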